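# ERROR PROBABILITIES OF MAXIMUM LIKELIHOOD RECURSION WHEN THE RESPONSE CURVE LEVELS OFF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lower bound is proved for the error probabilities of Sellke's score function rules in quantal response problems where the response curve levels off below one and the stimulus levels are unrestricted. The bound is expressed through the time a rule needs to travel a long distance. It is attained on the logarithmic scale by nonadaptive logit and probit maximum likelihood recursion, and an analogous result holds for Poisson recursion. For such curves the logit error probabilities are $n^{-\gamma+o(1)}$, with an explicit exponent which can be arbitrarily small, and the mean squared error need not be of order $1/n$.

## 1. Introduction and Summary

An experimenter selects levels $x_1,x_2,\ldots$ one at a time and observes at $x_n$ a response $Y_n$ with mean $M(x_n)$. The aim is to approach the point $\theta$ at which $M$ crosses a prescribed value $p$. The nonadaptive maximum likelihood (ML) recursion of Wu (1985, 1986) fits a location model after each response and observes next at the fitted root.

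Sellke (1986a) placed these procedures, together with the Robbins–Monro (RM) procedure, in a class of *score function rules*. Under a derivative condition on the rule, he proved that $x_n\to\theta$ almost surely in quantal response problems, whether or not the fitted model is correct. He proved a similar theorem for Poisson ML recursion. He also reported that the logit rule usually does much better than the probit and RM rules from a distant start (see Sellke (1986b)).

This paper asks how far those consistency theorems can be strengthened to bounds on $P\{x_n>\theta+\varepsilon\}$. The answer depends on the behavior from a distant start. Let $T(L)$ be the number of steps a rule needs to pass the level $L$ when every response is zero. Suppose that the responses are binary and that $M$ increases strictly to a limit $q\in(p,1)$, as happens when some subjects are immune or inattentive. For the logit and probit rules we prove that

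$$-\log P\{x_n>\theta+\varepsilon\}\sim T(c_*\log n)\,\log\frac1{1-q},\tag{1.1}$$

where $c_*$ is the root of an explicit equation. The comparison with the RM rule of slope $b_0$ is as follows.

| Rule | Order of $T(L)$ | $P\{x_n>\theta+\varepsilon\}$ |
|---|---|---|
| logit | $L$ | $n^{-\gamma+o(1)}$ |
| probit | $L^2$ | $\exp\{-(\gamma'+o(1))\log^2 n\}$ |
| RM | $e^{b_0L/p}$ | $\exp\{-n^{1-p/q+o(1)}\}$ |

Thus the ranking by error probability is the reverse of the ranking by travel time. The constants $\gamma$ and $\gamma'$ do not depend on $\varepsilon$, and they depend on $M$ only through $q$. The logit rate is therefore polynomial even if the logit model is exactly right on a long interval around $\theta$.

Ying and Wu (1997) proved consistency and asymptotic normality of ML recursion in location models, and convergence of a truncated version under misspecification. Chang and Ying (2009) gave related results for adaptive testing. Kim, Ahn and Min (2025) obtained exponential error bounds for a closely related design, assuming a correct model and a compact interval of levels. Our results show that such bounds fail in the generality in which Sellke proved consistency. I know of no earlier determination of the error probabilities of ML recursion under misspecification.

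The harm done by unlucky early responses has been noticed before. Example 1 of Chang and Ying (2009) uses an initial run of equal responses to defeat a design with growing slopes, and Rulison and Loken (2009) study slow recovery by simulation. Large deviations of the RM process, and as I recall the role played in them by $M$ at infinity, go back to Woodroofe (1972). The RM row of the table is only a benchmark, and no novelty is claimed for it.

Section 2 gives the definitions. Section 3 proves the lower bound, which applies to every quantal score function rule with $c_*<\infty$. Section 4 proves a matching upper bound under further conditions. Section 5 verifies these conditions and computes the constants for the logit, probit and Poisson rules. Section 6 shows that the exponent $1$ is the threshold for the logit rule to have mean squared error $O(1/n)$, when $M$ is monotone, bounded away from $0$ and $1$, and steep enough at $\theta$.

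## 2. Score Function Rules and Their Travel Times

The set $\mathcal Y$ of possible responses is either $\{0,1\}$ or $\{0,1,2,\ldots\}$, and $p>0$. Let $\mathfrak F_n$ be generated by $Y_1,\ldots,Y_n$. Given $\mathfrak F_{n-1}$, the law of $Y_n$ depends only on $x_n$. The following conditions are assumed throughout:

$$\inf_{x\ge\theta+\varepsilon}M(x)>p\quad\text{for every }\varepsilon>0;\tag{2.1}$$

$$P(Y=0|x)>0\text{ for all }x,\qquad \lim_{x\to\infty}M(x)=q,\qquad \lim_{x\to\infty}P(Y=0|x)=e^{-h}\in(0,1);\tag{2.2}$$

$$\sup_xE(e^{a_0Y}|x)<\infty\quad\text{for some }a_0>0.\tag{2.3}$$

Then $q>p$. In the quantal case $q<1$, $h=-\log(1-q)$, and (2.3) is automatic.

A rule is specified by a nonrandom, strictly increasing function $S^{(0)}$ and a function

$$f(t,y)=y\,w(t)-v(t),\qquad w(0)=1,\quad v(0)=p.\tag{2.4}$$

For each $y\in\mathcal Y$, the function $f(\cdot,y)$ must be nondecreasing and continuous at $0$. The levels are

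$$x_{n+1}=\inf\{t:S^{(n)}(t)\ge0\},\qquad S^{(n)}(t)=S^{(0)}(t)+\sum_{i=1}^nf(t-x_i,Y_i),\tag{2.5}$$

and are assumed to be finite for every response sequence.

The form (2.4) is no restriction for binary responses, and it includes the rules in Theorem 2 of Sellke (1986a). Note that $v$ is nonincreasing, that $f(\cdot,q)$ is nondecreasing, and that $w=f(\cdot,1)-f(\cdot,0)$ has bounded variation on compact intervals.

Let $z_1,z_2,\ldots$ be the levels produced when all responses are zero. Since $f(t,0)\le-p$ for $t\le0$, this sequence is nondecreasing. If it had a finite limit $z$, continuity of $v$ at $0$ would give $S^{(k)}(z+\delta)\to-\infty$ for small $\delta>0$, contrary to (2.5). Hence $z_k\to\infty$. The *travel time* is

$$T(L)=\min\{k:z_k>L\}.$$

Next put

$$D(c)=\int_0^1f(c\log u,q)\,du,\qquad c_*=\sup\{c\ge0:D(c)>0\}.\tag{2.6}$$

The function $D$ is nonincreasing, may take the value $-\infty$, and satisfies $D(0)=q-p>0$. So $D(c)>0$ for $c<c_*$.

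Also $D(c)<0$ for $c>c_*$. Otherwise $D$ would vanish at two points $0<c'<c$, and $f(\cdot,q)$ would be constant on $[ct,c't]$ for almost every $t<0$. It would then equal $q-p$ on $(-\infty,0]$, which contradicts $D(c)=0$.

Here is the heuristic behind (1.1). Far to the right of $\theta$ the responses have mean nearly $q$. Along a path $x_i=L-c\log i$, the value $S^{(n)}(x_{n+1})$ is then about $nD(c)$, so the rule descends with $c=c_*$. An error at time $n$ therefore results from an early climb to height $c_*\log n$. A run of zeros produces this climb with probability about $\exp\{-hT(c_*\log n)\}$. The upper bound must show that no other response pattern is substantially cheaper.

Below, $C$ and $\kappa$ denote positive constants which may change from line to line, and

$$W_n=\sum_{i\le n}\{Y_i-M(x_i)\}.$$

We twice use the following consequence of summation by parts. Let $B$ be at least $2\sup|w|$ plus the total variation of $w$ on an interval. If $t_{l+1}\le\cdots\le t_n$ lie in that interval, then for any real $U$,

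$$\Big|\sum_{i=l+1}^n\{f(t_i,Y_i)-f(t_i,q)\}\Big|\le B\sum_{i=l+1}^n|M(x_i)-q|+B\max_{l\le i\le n}|W_i-U|.\tag{2.7}$$

## 3. A Lower Bound for Score Function Rules

**Theorem 1.** *Assume (2.1)–(2.5) and $c_*<\infty$. For every real $b$ and every $c>c_*$,*

$$P\{x_n>b\}\ge\exp\{-(h+o(1))\,T(c\log n)\}.\tag{3.1}$$

*Moreover $P\{x_n>b\}\ge e^{-o(n)}$, whatever the growth of $T$.*

**Proof of Theorem 1**

Fix $c>c_*$, and let $k=k_n\le n$ tend to infinity. We shall show that

$$z_k-c\log(n/k)\to\infty\quad\text{implies}\quad P\{x_n>b\}\ge e^{-(h+o(1))k}.\tag{3.2}$$

Then (3.1) follows by taking $k=\min\{n,T(c\log n)\}$ and applying (3.2) with a constant in $(c_*,c)$. The last assertion follows by taking $k=\lceil\eta n\rceil$ with $\eta$ arbitrarily small.

By monotone convergence there is a $\rho\in(0,1)$ for which $\psi(u,y)=f(c\log\max(u,\rho),y)$ satisfies

$$\int_0^1\psi(u,q)\,du=-3\mu<0.$$

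Choose $B$ as in (2.7) for the interval $[c\log\rho,0]$, and large enough that $|\psi(\cdot,q)|\le B$. Increase $b$, if necessary, so that $B|M(x)-q|\le\mu$ for $x\ge b$. Fix $\delta>0$ and put

$$r=\lceil\delta k\rceil,\qquad m=k+r-1,\qquad \ell=\lfloor pr/B\rfloor-1.$$

Let $E$ be the event that $Y_1=\cdots=Y_m=0$ and that

$$B|W_{m+j}-W_m|\le\mu\max(j,\ell)\quad\text{for all }j\ge0.$$

By (2.2), the run of zeros has probability $\prod_{i\le m}P(Y=0|z_i)=e^{-(h+o(1))m}$. By (A.2) of the Appendix, the second requirement has conditional probability tending to one. Thus $P(E)=e^{-(h+o(1))m}$, and it suffices to show that $x_n>b$ on $E$ for large $n$.

If $n\le m$, then $x_n=z_n\ge z_k>b$. Otherwise put

$$\varphi_j=z_k-c\log(1+j/\ell).$$

Since $\ell$ is of order $k$, the hypothesis of (3.2) gives $\varphi_j>b$ for all $j\le n$ when $n$ is large. We prove by induction that $x_{m+j}\ge\varphi_j$ for $1\le j\le n$.

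Suppose this holds for the indices up to $j$, where $0\le j<n$, and write $N=\ell+j+1$. For $t<z_k$ we have $S^{(k-1)}(t)<0$, and each of the next $r$ zeros subtracts at least $p$. Therefore

$$S^{(m+j)}(\varphi_{j+1})<-pr+\sum_{i=1}^j\psi\Big(\frac{\ell+i}N,Y_{m+i}\Big).$$

By (2.7), replacing the responses by $q$ changes the sum by at most $2\mu N$. By monotonicity,

$$\sum_{i=1}^j\psi\Big(\frac{\ell+i}N,q\Big)\le N\int_{(\ell+1)/N}^1\psi(u,q)\,du\le-3\mu N+B(\ell+1)\le-3\mu N+pr.$$

Hence $S^{(m+j)}(\varphi_{j+1})<0$, so that $x_{m+j+1}\ge\varphi_{j+1}$. This completes the induction. Since $\delta$ was arbitrary, (3.2) follows. ∎

The next result shows that no choice of $f$ and $S^{(0)}$ covered by Sellke's quantal theorem avoids the difficulty. Its hypothesis is implied by his derivative condition.

**Corollary 1.** *Fix a quantal rule with $f(t,0)<-p$ for some $t<0$, and consider curves satisfying (2.1) and (2.2).*

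*(a) If $q$ is close enough to $p$, then $P\{x_n>\theta+1\}\ge e^{-o(n)}$.*

*(b) Suppose that $T(L)=O(L)$, and let $\gamma>0$. If $q$ is close enough to $p$, then $P\{x_n>\theta+1\}\ge n^{-\gamma}$ for all large $n$.*

**Proof of Corollary 1**

The function $f(t,p)=pf(t,1)+(1-p)f(t,0)$ is nonpositive for $t\le0$ and negative for sufficiently negative $t$. Given $c>0$, we therefore have $\int_0^1\psi(u,p)\,du<0$ for small $\rho$. By continuity in $q$, it follows that $D(c)\le\int_0^1\psi(u,q)\,du<0$ for $q$ near $p$. Thus $c_*\to0$ as $q\downarrow p$, while $h$ stays bounded. Apply Theorem 1. ∎

## 4. Sharpness of the Lower Bound

Three further conditions on the rule will be used.

(4.1) The functions $S^{(0)}$, $v$ and $w$ are continuous, and $w\ge0$.

(4.2) For some $\zeta\in(0,1]$ and every $\alpha<\beta$, there is a $\kappa>0$ such that, for all $n$ and all response sequences,
$$|S^{(n)}(\alpha)|+|S^{(n)}(\beta)|\ge\kappa n^\zeta.$$

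(4.3) As $t\to\infty$, $\log S^{(0)}(t)=o(t)$. Also, for some $A\ge1$ and $a>0$,
$$0\le v(t+u)\le Ae^{-au}v(t),\qquad t,u\ge0.$$

Under (4.1), $x_{n+1}\le t$ if and only if $S^{(n)}(t)\ge0$. Also $f(t,y)\ge-v(t)$, so induction gives $x_n\le z_n$ for all $n$.

**Theorem 2.** *Assume (2.1)–(2.5) and (4.1)–(4.3). For every $\varepsilon>0$ and $0<c<c_*$,*

$$P\Big\{\sup_{j\ge n}x_j>\theta+\varepsilon\Big\}\le\exp\{-(h-o(1))\,T(c\log n)\}.$$

The proof has two parts. Lemma 1 says that an early climb is essentially no more likely than the run of zeros which would accomplish it. Lemma 2 says that afterwards the rule descends at the predicted speed and does not climb again.

We first estimate $T$ under (4.1) and (4.3). Let $t\ge z_1$ and $j=T(t)$. On the all-zero path, $S^{(j-1)}(t)<0\le S^{(j-2)}(t)$, and these two values differ by at most $p$. Hence

$$S^{(0)}(t)<\sum_{i:\,z_i\le t}v(t-z_i)\le S^{(0)}(t)+p.$$

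Integration gives, for $L>z_1$ and $R>0$,

$$\frac{\int_{z_1}^LS^{(0)}(t)\,dt}{\int_0^\infty v(t)\,dt}\le T(L)-1\le\frac{\int_{z_1}^{L+R}\{S^{(0)}(t)+p\}\,dt}{\int_0^Rv(t)\,dt}.\tag{4.4}$$

In particular $\kappa LS^{(0)}(L/2)\le T(L)\le CLS^{(0)}(L+1)$ for large $L$. Consequently, for each fixed $\eta\in(0,1/4)$ and large $L$,

$$T(L)\ge\kappa L,\qquad \log T(L)=o(L),\qquad T(\eta L)\le C\eta\,T(L),\tag{4.5}$$

where $C$ does not depend on $\eta$.

**Lemma 1.** *Assume (4.1) and (4.3), and let $0<\delta<1/2$. For every sufficiently small $\eta>0$ and all large $L$,*

$$P\Big\{\max_{i\le e^{\eta L}}x_i>L\Big\}\le\exp\{-(1-\delta)h\,T((1-\delta)L)\}.$$

**Proof of Lemma 1**

By (2.2), we can choose $b$ and $\lambda>0$ so that

$$E(e^{-\lambda Y}|x)\le e^{-(1-\delta/4)h},\qquad x>b.\tag{4.6}$$

Call observation $i$ *high* if $x_i>b$. For $t\ge0$ we have $qw(t)\ge f(t,q)\ge q-p$, so $w(t)\ge w_0=1-p/q$. Choose $\rho>0$ with $\lambda(1+p)\rho/w_0\le\delta h/4$, and then $R>0$ with $v(R)\le\rho$.

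Let $k=\lfloor e^{\eta L}\rfloor$, and suppose that $\max_{i\le k}x_i>L$. For $\ell\le L$, let $\sigma(\ell)\le k$ be the first index with $x_i>\ell$, and let $J(\ell)$ be the number of high observations before $\sigma(\ell)$.

*There are many high observations.* Put $j_0=T(b+a^{-1}\log(Ak))$. By (4.3),

$$k\,v(t-b)\le v(t-z_{j_0}),\qquad t\ge z_{j_0}.$$

We claim that the $j$th high observation, if it occurs at a time $i\le k$, satisfies $x_i\le z_{j_0+j}$. Indeed, if this holds for the earlier high observations, then at $t=z_{j_0+j}$,

$$S^{(i-1)}(t)\ge S^{(0)}(t)-k\,v(t-b)-\sum_{l=1}^{j-1}v(t-z_{j_0+l})\ge S^{(0)}(t)-\sum_{l=1}^{j_0+j-1}v(t-z_l)=0.$$

It follows that $j_0+J(\ell)+1\ge T(\ell)$ for $b<\ell\le L$. Now $j_0\le T(2\eta L/a)$ for large $L$. So if $\eta$ is small, (4.5) gives

$$J(\ell)\ge(1-\delta/2)\,T((1-\delta)L),\qquad(1-\delta)L\le\ell\le L.\tag{4.7}$$

*At some stage nearly all of them are zeros.* Take $\eta<\min\{a/2,\ \delta R^{-1}\log(1+\rho)\}$. For large $L$ there is an $\ell\in[(1-\delta)L+R,L]$ with

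$$J(\ell)\le(1+\rho)J(\ell-R),$$

since otherwise $J(L)\ge(1+\rho)^{\lfloor\delta L/R\rfloor}>k$.

All observations before $\sigma(\ell)$ are at or below $\ell$, and those before $\sigma(\ell-R)$ are at or below $\ell-R$. The inequality $S^{(\sigma(\ell)-1)}(\ell)<0$ therefore yields

$$w_0\sum_{i<\sigma(\ell)}Y_i\le\{k\,v(\ell-b)-S^{(0)}(\ell)\}+\rho J(\ell-R)+p\{J(\ell)-J(\ell-R)\}.$$

The first term on the right is negative for large $L$, because $\eta<a/2$ and $\ell>L/2$. Hence

$$\lambda\sum_{i<\sigma(\ell)}Y_i\le\frac{\lambda(1+p)\rho}{w_0}J(\ell)\le\frac{\delta h}4J(\ell).\tag{4.8}$$

By (4.6),

$$Z_n=\exp\sum_{i\le n,\ x_i>b}\{(1-\delta/4)h-\lambda Y_i\}$$

is a nonnegative supermartingale with $Z_0=1$. By (4.7) and (4.8),

$$Z_{\sigma(\ell)-1}\ge\exp\{(1-\delta)h\,T((1-\delta)L)\}.$$

Ville's inequality completes the proof. ∎

**Lemma 2.** *Assume (4.1) and (4.2), and let $\varepsilon>0$ and $0<c<c_*$. There are constants $C$ and $\kappa$ such that, for all integers $k\ge1$ and all $L\ge0$,*

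$$P\Big\{\max_{i\le k}x_i\le L,\ \sup_{j\ge Cke^{L/c}}x_j>\theta+\varepsilon\Big\}\le C\exp(-\kappa k^\zeta).$$

The first step below follows the idea of Lemma 1 of Sellke (1986a), that a steep score function obstructs upcrossings.

**Proof of Lemma 2**

*Late upcrossings are rare.* Let $\theta<\alpha<\beta$. Say that an upcrossing of $[\alpha,\beta]$ starts at time $\sigma$ if $x_\sigma\le\alpha$ and, for some $\tau>\sigma$, we have $x_\tau>\beta$ and $x_i\in(\alpha,\beta]$ for $\sigma<i<\tau$.

In that case $-p\le S^{(\sigma)}(\alpha)<0$, so (4.2) and monotonicity give $S^{(\sigma)}(\beta)\ge\kappa\sigma^\zeta-3p$. Also $S^{(\tau-1)}(\beta)<0$, and $f(\beta-x_i,Y_i)\ge Y_i-p$ for $\sigma<i<\tau$. Hence

$$\sum_{\sigma<i<\tau}(p-Y_i)\ge\kappa\sigma^\zeta-3p.$$

By (2.1) and (A.1), there is a $\lambda>0$ with $E(e^{\lambda(p-Y)}|x)\le1$ for $x>\alpha$. For fixed $\sigma$, apply Ville's inequality to $\exp\{\lambda\sum_{\sigma<i\le n,\,x_i>\alpha}(p-Y_i)\}$. Summing over $\sigma$ gives

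$$P\{\text{an upcrossing of }[\alpha,\beta]\text{ starts at or after time }j\}\le C\exp(-\kappa j^\zeta).\tag{4.9}$$

*Choice of constants.* Take $y\in\mathcal Y$ with $y>q$. For $t\le0$,

$$f(t,q)=(q/y)f(t,y)-(1-q/y)v(t)\le q-(1-q/y)v(t).$$

Since $D(c)>0$, it follows that $\int_0^1v(c\log u)\,du<\infty$. We may therefore choose $\rho\in(0,1/2)$ with

$$\int_\rho^1f(c\log u,q)\,du-\int_0^\rho v(c\log u)\,du=3\mu>0.$$

Choose $B$ as in (2.7) for $[c\log\rho,0]$, and $b>\max(\theta+\varepsilon,0)$ with $B|M(x)-q|\le\mu$ for $x>b$.

Let $q_0=\inf_{x\ge\theta+\varepsilon/2}M(x)$. Choose $d\in(0,\varepsilon/4)$ with $f_0=f(-2d,q_0)>0$, and then $\nu>0$ with $B\nu\le\mu$ and $4\nu\,w(-2d)\le f_0$. Put $t_r=b+d-rd$, and let $R$ be the first index with $t_R\le\theta+\varepsilon$. Then $t_{R+1}>\theta+\varepsilon/2$.

Let $k_1=\lceil\rho k\rceil$. Let $E$ be the event that $|W_j|\le\nu j$ for all $j\ge k_1$, and that no upcrossing of any $[t_{r+1},t_r]$, $0\le r\le R$, starts at or after $k_1$. By (4.9) and (A.2), $P(E^c)\le C\exp(-\kappa k^\zeta)$. On $E$, for $0\le r\le R$,

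$$i\ge k_1\text{ and }x_i\le t_{r+1}\quad\text{imply}\quad x_j\le t_r\text{ for all }j\ge i.\tag{4.10}$$

Assume from now on that $E$ occurs and that $\max_{i\le k}x_i\le L$. We may take $k$ large, since bounded $k$ is covered by enlarging $C$.

*Descent to $t_0$.* Put $\varphi_j=L-c\log(j/k)$, and let $\sigma\le\infty$ be the first $i\ge k_1$ with $x_i\le b$. We claim that $x_j\le\varphi_j$ for all $j\le\sigma$. This is clear for $j\le k$.

Let $k<N\le\sigma$, and suppose the claim holds for $j<N$. Then $\varphi_N\ge\varphi_{N-1}-c>b-c$. With $i_0=\lceil\rho N\rceil\ge k_1$, we obtain

$$S^{(N-1)}(\varphi_N)\ge S^{(0)}(b-c)-\sum_{i\le i_0}v\Big(c\log\frac iN\Big)+\sum_{i_0<i<N}f\Big(c\log\frac iN,Y_i\Big).$$

By (2.7), replacing the responses by $q$ costs at most $2\mu N$. The resulting Riemann sums of monotone integrable functions total $(3\mu+o(1))N$, where the $o(1)$ depends only on $N$. So the right side is positive when $k$ is large, which proves the claim. Together with (4.10), this gives

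$$x_j\le\max(\varphi_j,t_0)\quad\text{for all }j.$$

*Descent to $\theta+\varepsilon$.* Let $m=\lceil ke^{L/c}\rceil$. For $j\ge m$ and $i\le j$, the last display gives $x_i\le t_0+c\log(j/i)$. Hence

$$S^{(j)}(\theta)\ge S^{(0)}(\theta)-j\int_0^1v(\theta-t_0+c\log u)\,du\ge-C_1j,\qquad j\ge m,$$

for a constant $C_1>0$. The integral is finite, as one sees by rescaling $u$.

Fix an integer $K\ge1+2(C_1+f_0)/f_0$. We show by induction on $r\le R$ that $x_j\le t_r$ for $j\ge K^rm$. This is known for $r=0$. Assume it for some $r<R$, and put $m'=K^rm$ and $j=Km'-1$. If $x_i>t_{r+2}$ for all $m'<i\le Km'$, then

$$\begin{aligned}S^{(j)}(t_{r+2})&\ge-C_1m'+\sum_{m'<i\le j}f(-2d,Y_i)\\&\ge-C_1m'+(j-m')f_0-2\nu j\,w(-2d)\ \ge\ 0.\end{aligned}$$

This gives $x_{Km'}\le t_{r+2}$, a contradiction. So $x_i\le t_{r+2}$ for some $i\in(m',Km']$, and (4.10) completes the induction. The case $r=R$ proves the lemma. ∎

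**Proof of Theorem 2**

Choose $c<c_1<c_2<c_*$, and let $\delta\in(0,1/2)$ be small enough that $(1-\delta)c_1\ge c$. Put $L=c_1\log n$ and $k=\lfloor e^{\eta L}\rfloor$, where $\eta$ is small enough for Lemma 1 and satisfies $\eta c_1+c_1/c_2<1$. Then $ke^{L/c_2}=o(n)$.

Lemma 1, and Lemma 2 with $c_2$ in place of $c$, give for large $n$

$$P\Big\{\sup_{j\ge n}x_j>\theta+\varepsilon\Big\}\le\exp\{-(1-\delta)h\,T(c\log n)\}+C\exp(-\kappa k^\zeta).$$

The second term is negligible, because $k$ grows like a power of $n$ and $T(c\log n)=n^{o(1)}$ by (4.5). Let $\delta\downarrow0$. ∎

## 5. Error Probabilities of Logit, Probit and Poisson ML Recursion

Let $G$ be a c.d.f. with $G(0)=p$ and with a positive, strictly log-concave density $g$ on $\mathbb R$. ML recursion under the model $M(x)=G(x-\theta)$ is the rule with

$$f(t,1)=k_G\frac{g(-t)}{G(-t)},\qquad f(t,0)=-k_G\frac{g(-t)}{1-G(-t)},\qquad k_G=\frac{p(1-p)}{g(0)}.\tag{5.1}$$

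Here $S^{(0)}(t)=\sum f(t-\tilde x_i,\tilde Y_i)$ is built from fixed initial data containing at least one zero and at least one one.

The logit rule has $G(x)=pe^x/(1-p+pe^x)$, so that $f(t,y)=y-G(-t)$. The probit rule has $G(x)=\Phi(x+\Phi^{-1}(p))$. The Poisson rule has $f(t,y)=y-pe^{-t}$, with $S^{(0)}$ built in the same way from initial responses which are not all zero. In all three cases let $s=\sum\tilde Y_i$. A known scale parameter can be removed by rescaling $x$.

**Theorem 3.** *Assume (2.1)–(2.3), and let $\varepsilon>0$. Let $P_n$ denote either $P\{x_n>\theta+\varepsilon\}$ or $P\{\sup_{j\ge n}x_j>\theta+\varepsilon\}$.*

*(a) For the logit rule with binary responses, $P_n=n^{-\gamma+o(1)}$, where*

$$\gamma=\gamma(p,q,s)=\frac{c_*}{\Delta}\log\frac1{1-q},$$

*and $c_*$ and $\Delta$ are the positive solutions of*

$$\int_0^1\frac{p\,du}{p+(1-p)u^{c_*}}=q,\qquad\sum_{j=1}^\infty\frac p{p+(1-p)e^{j\Delta}}=s.$$

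*(b) For the probit rule with binary responses, $0<c_*<\infty$ and*

$$-\log P_n\sim\frac{s\,c_*^2\log(1-q)}{2\log(1-p)}\,\log^2n.$$

*(c) For the Poisson rule, $P_n=n^{-\gamma+o(1)}$, where*

$$\gamma=\frac{h\,(1-p/q)}{\log(1+p/s)}.$$

*If the responses are Poisson distributed with mean $M(x)$, then $h=q$ and $\gamma=(q-p)/\log(1+p/s)$.*

The main task is to verify (4.2). An observation far from $[\alpha,\beta]$ may add almost nothing to the slope of the score function there. One must therefore rule out a return after a long absence with a nearly flat score function.

**Lemma 3.** *Every rule of the form (5.1) satisfies (4.1), the condition on $v$ in (4.3), and (4.2) with $\zeta=1/2$.*

**Proof of Lemma 3**

Condition (4.1) is clear. We first show that, for each $d>0$,

$$\sup_{t\ge0}\frac{f(t+d,0)}{f(t,0)}<1,\qquad\sup_{t\le0}\frac{f(t-d,1)}{f(t,1)}<1.\tag{5.2}$$

Strict log-concavity makes $g/(1-G)$ strictly increasing, so the first ratio is continuous and less than one. As $t\to\infty$ it is asymptotic to $g(-t-d)/g(-t)$, which is decreasing and eventually less than one. The second ratio is handled by reflection. The condition on $v$ in (4.3) follows from (5.2).

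Now fix $\alpha<\beta$, and put

$$\xi=(\alpha+\beta)/2,\qquad Q=|S^{(n)}(\alpha)|+|S^{(n)}(\beta)|,\qquad f_i=f(\xi-x_i,Y_i).$$

We have $Q\ge S^{(n)}(\beta)-S^{(n)}(\alpha)\ge S^{(0)}(\beta)-S^{(0)}(\alpha)>0$, so constants are $O(Q)$. All implied constants below are independent of $n$ and of the responses. Call observation $i\le n$ *left* if $x_i\le\xi$, and *right* otherwise.

By (5.2), each left zero and each right one contributes at least $\kappa|f_i|$ to $S^{(n)}(\beta)-S^{(n)}(\alpha)$. The sum of $|f_i|$ over these observations is therefore $O(Q)$.

To treat the others, put $U_i=S^{(i)}(\xi)$. Observation $i$ is left exactly when $U_{i-1}\ge0$. Thus $U_i^+-U_{i-1}^+$ is at least $f_i$ for left observations and is nonnegative for right ones. Summing gives $\sum_{\rm left}f_i\le U_n^+\le Q$. Similarly $-\sum_{\rm right}f_i\le U_n^-\le Q$. Since $f_i$ is positive for ones and negative for zeros, we conclude that

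$$\sum_{i\le n}|f_i|=O(Q).\tag{5.3}$$

Next we bound the range of the levels. Fix $t_0\ge\xi$ with $S^{(0)}(t_0)>0$. For $t_0<t<\max_{i\le n}x_i$, let $j$ be the first index with $x_j>t$. From $S^{(j-1)}(t)<0$ we get

$$S^{(0)}(t_0)\le\sum_{i\le n:\ Y_i=0,\ x_i\le t}v(t-x_i).$$

Integrate over these $t$. A zero at $x_i$ contributes at most

$$\int_{(\xi-x_i)^+}^\infty v(u)\,du\le Cv((\xi-x_i)^+)\le C|f_i|.$$

By (5.3), $\max_{i\le n}x_i\le CQ$. By reflection, $\min_{i\le n}x_i\ge-CQ$.

Finally we count. A right zero has $|f_i|\ge p$ and a left one has $f_i\ge1-p$, so there are $O(Q)$ of these. Suppose that an interval $(t-1,t]$ with $t\le\xi$ contains $N\ge1$ zeros, the last at time $j$. Then

$$0\le S^{(j-1)}(t)\le S^{(0)}(\xi)+\sum_{i\le n:\,Y_i=1}f_i-(N-1)v(1),$$

so $N=O(Q)$. The left zeros are covered by $O(Q)$ such intervals, and hence number $O(Q^2)$. By reflection the same holds for the right ones. Thus $n=O(Q^2)$. ∎

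**Proof of Theorem 3**

In each case we verify (4.1)–(4.3) and $0<c_*<\infty$, and show that $T(L)$ is asymptotic to a constant times a power of $L$. Letting $c\to c_*$ in Theorems 1 and 2 then gives $-\log P_n\sim h\,T(c_*\log n)$.

(a) Lemma 3 applies, and $S^{(0)}(t)$ increases to $s$. Here

$$D(c)=q-\int_0^1\frac{p\,du}{p+(1-p)u^c}$$

decreases continuously and strictly from $q-p$ to $q-1$. This identifies $c_*$.

The equation for $\Delta$ says that $\sum_{j\ge1}v(j\Delta)=s$. Recall that $z_{k+1}$ is the root of $S^{(0)}(t)-\sum_{i\le k}v(t-z_i)$.

If $\Delta'>\Delta$, choose $C\ge z_1$ with $S^{(0)}(C)\ge\sum_{j\ge1}v(j\Delta')$. Induction gives $z_k\le C+k\Delta'$ for all $k$.

If $0<\Delta'<\Delta$, choose $J$ with $\sum_{j\le J}v(j\Delta')>s$, and then $C$ with $z_k\ge k\Delta'-C$ for $k\le J$. Induction extends this inequality to all $k$. Hence $z_k/k\to\Delta$ and $T(L)\sim L/\Delta$.

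(b) Lemma 3 applies. By Mills' ratio, $S^{(0)}(t)\sim k_Gst$ as $t\to\infty$. Also $\int_0^\infty v(t)\,dt=-k_G\log(1-p)$. Letting $L$ and then $R$ tend to infinity in (4.4), we find

$$T(L)\sim\frac{sL^2}{-2\log(1-p)}.$$

As $t\to-\infty$, $f(t,q)$ tends to $-\infty$ at a linear rate. So $D$ is finite and continuous and tends to $-\infty$, which gives $0<c_*<\infty$.

(c) Conditions (4.1) and (4.3) are clear. Write $S^{(n)}(t)=B_n-A_ne^{-t}$, where $B_n=s+\sum_{i\le n}Y_i$. Since $e^{x_{j+1}}=A_j/B_j$,

$$A_{j+1}=A_j(1+p/B_j).$$

Both sequences are positive and nondecreasing, so $A_nB_n\ge pA_0n$. The expression $|B-Ae^{-\alpha}|+|B-Ae^{-\beta}|$ is a norm in $(A,B)$, and is therefore at least $\kappa\sqrt{AB}$ for positive $A$ and $B$. This proves (4.2) with $\zeta=1/2$.

Finally, $z_{k+1}-z_k=\log(1+p/s)$, and $D(c)=q-p/(1-c)$ for $c<1$. Thus $T(L)\sim L/\log(1+p/s)$ and $c_*=1-p/q$. ∎

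**Remark 1.** For the RM row of the table, take $S^{(0)}(t)=b_0(t-x_1)$ and $f(t,y)=y-p+b_0t$. Then $c_*=(q-p)/b_0$ and $z_k=(p/b_0)\log k+O(1)$. Conditions (4.1) and (4.2) hold with $\zeta=1$. For small $\delta>0$, the lower bound follows from (3.2) with $k=\lceil n^{1-p/q+\delta}\rceil$. The upper bound follows from Lemma 2 with $k=\lceil n^{1-p/q-\delta}\rceil$ and $L=z_k$. In both cases $c$ is taken close to $c_*$.

**Remark 2.** Requiring $M$ to be a c.d.f. does not secure any prescribed superpolynomial rate for the logit rule. Given $\gamma_n\to\infty$, there is a continuous, strictly increasing c.d.f. $M$ with $P\{x_n>\theta+1\}\ge n^{-\gamma_n}$ for infinitely many $n$.

To see this, let $p<q_1<q_2<\cdots$ tend to $1$. Start from a continuous, strictly increasing $M_1$ with limits $0$ and $q_1$. Given $M_j$ with upper limit $q_j$, Theorem 3 supplies an $n_j>n_{j-1}$ at which the inequality holds. Choose an increasing sequence of levels $L_j>\max(z_{n_j},\theta,j)$ with $M_j(L_j)>q_j-1/j$. Let $M_{j+1}$ agree with $M_j$ on $(-\infty,L_j]$ and increase continuously and strictly to $q_{j+1}$. Since $x_i\le z_i$, the law of $x_{n_j}$ is unchanged by this and all later modifications. The limit of the $M_j$ is the required curve.

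## 6. Mean Squared Error of Logit ML Recursion

The reflection $(x,y)\mapsto(-x,1-y)$ turns the logit rule for $p$ into the logit rule for $1-p$. Theorem 3 therefore covers errors on both sides of $\theta$ when $M$ levels off at both ends. Let $s'$ be the number of zeros in the initial data, and put

$$\gamma_0=\min\{\gamma(p,M(\infty),s),\ \gamma(1-p,1-M(-\infty),s')\}.$$

**Theorem 4.** *Use the logit rule with binary responses. Suppose that $M$ is nondecreasing, that $M(-\infty)>0$ and $M(\infty)<1$, and that $M(\theta)=p$ and $p(1-p)/2<M'(\theta)<\infty$. Then $n^{1/2}(x_n-\theta)$ is bounded in probability, and*

$$E(x_n-\theta)^2=\begin{cases}O(1/n)&\text{if }\gamma_0>1,\\ n^{-\gamma_0+o(1)}&\text{if }\gamma_0\le1.\end{cases}$$

For example, let $p=1/2$, $s=s'=1$ and $q=2-2\log2\approx0.614$. Let $M$ be the fitted logit curve itself, clipped to $[1-q,q]$. Then $c_*=1/2$, $\Delta\approx0.56$ and $\gamma_0\approx0.85$. The model is exactly right near $\theta$, and yet $nE(x_n-\theta)^2\to\infty$.

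**Proof of Theorem 4**

Take $\theta=0$. The lower bound follows from $Ex_n^2\ge P\{|x_n|>1\}$ and Theorem 3.

For the upper bound, let $A_{m,j}$ be the event that $|x_i|\le\varepsilon$ for $m\le i\le j$. It belongs to $\mathfrak F_{j-1}$. The derivative

$$\frac d{dt}S^{(j)}(t)=\frac d{dt}S^{(0)}(t)+\sum_{i\le j}g(x_i-t)$$

is also $\mathfrak F_{j-1}$-measurable. Denote its value at $x_j$ by $d_j$. The second derivative is $O(j)$, uniformly in $t$.

Take $\varepsilon$ small and an integer $K$ large. On $A_{m,j}$ with $j\ge Km$, the first derivative divided by $j$ is then as close as we please to $g(0)=p(1-p)$ throughout $[-2\varepsilon,2\varepsilon]$. Since $S^{(j)}(x_j)=Y_j-p$, Taylor's formula gives

$$x_{j+1}=x_j-(Y_j-p)/d_j+O(j^{-2}).$$

By the condition on $M'(0)$, we can fix $\varepsilon$, $K$ and $r\in(1,K)$ so that

$$E(x_{j+1}^2|\mathfrak F_{j-1})\le(1-r/j)x_j^2+Cj^{-2}\quad\text{on }A_{m,j},\qquad j\ge Km.$$

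Iteration from $j=Km$ yields

$$E(x_n^2I_{A_{m,n}}|\mathfrak F_{m-1})\le C\{(m/n)^r+1/n\}\le Cm/n.\tag{6.1}$$

The bound $Cm/n$ also holds trivially for $m\le n<Km$. By Theorem 3, $P(A_{m,n}^c)\to0$ as $m\to\infty$, uniformly in $n\ge m$. With (6.1), this proves boundedness in probability.

Now fix $0<\gamma<\gamma_0$. Split the sample space according to the least $m\in\{1,2,4,\ldots\}$ with $m\le n$ for which $A_{m,n}$ occurs. If this $m$ exceeds one, then $|x_i|>\varepsilon$ for some $i\in[m/2,m)$. That event belongs to $\mathfrak F_{m-1}$ and has probability at most $Cm^{-\gamma}$ by Theorem 3. By (6.1), each value of $m$ contributes at most $Cm^{1-\gamma}/n$ to $Ex_n^2$.

If there is no such $m$, then $|x_i|>\varepsilon$ for some $i>n/2$, an event of probability at most $Cn^{-\gamma}$. Lemma 1, (4.5) and reflection give

$$P\{|x_n|>\log^2n\}\le C\exp(-\kappa\log^2n).$$

Also $|x_n|\le Cn$ always, by $x_n\le z_n$ and reflection. So this last part of the sample space contributes $O(n^{-\gamma}\log^4n)$. Altogether,

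$$Ex_n^2\le\frac Cn\sum_{l\ge0:\ 2^l\le n}2^{l(1-\gamma)}+Cn^{-\gamma}\log^4n.$$

If $\gamma_0>1$, choose $\gamma>1$. Otherwise let $\gamma\uparrow\gamma_0$. ∎

## Appendix

**Ville's inequality** (Ville (1939)). *If $Z_0,Z_1,\ldots$ is a nonnegative supermartingale with $Z_0=1$, then $P\{\sup_nZ_n\ge u\}\le1/u$ for $u>0$. The same bound holds conditionally on the initial $\sigma$-algebra.*

By (2.3) and Taylor's formula, there are positive constants $\lambda_0$ and $C_0$ such that

$$E(e^{\lambda\{Y-M(x)\}}|x)\le e^{C_0\lambda^2},\qquad|\lambda|\le\lambda_0,\quad x\in\mathbb R.\tag{A.1}$$

Given $\nu>0$, take $\lambda=\min\{\lambda_0,\nu/(2C_0)\}$. Apply Ville's inequality to the two supermartingales $\exp\{\pm\lambda(W_{m+j}-W_m)-C_0\lambda^2j\}$, $j\ge0$. For all $m\ge0$ and $\ell\ge1$, this gives

$$P\{|W_{m+j}-W_m|>\nu\max(j,\ell)\text{ for some }j\ge0\mid\mathfrak F_m\}\le2e^{-\lambda\nu\ell/2}.\tag{A.2}$$
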